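# The Exponential Price of Conflict Avoidance in Three-Mode Safe Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The safe reinforcement learning methods PCRPO and ESPO ascend the reward when the cost is below a band around the budget, descend the cost above the band, and remove the conflict between the two gradients inside it. A rate of $O(T^{-1/2})$ has been stated for this scheme. We prove that its worst-case rate is at best logarithmic.

Our setting is tabular softmax natural policy gradient with exact evaluation, a uniform initial policy, a constant step size, discount $\gamma\ge 1/2$, and a band of width at least $1/T$ that contains the budget. We consider every non-conflicting band rule that either keeps the reward weight at least $1/2$ or depends only on the current Gram matrix of the two gradients, Euclidean or Fisher. For each such rule, there is a problem with at most six states on which every mixture of the first $T$ iterates has error $\Omega(\min\{H,\,H^2\log N/\log T\})$. Here $H=1/(1-\gamma)$ and $N$ is the number of actions. In the Fisher metric, with initial-state probabilities bounded below, the best iterate of suitably tuned ESPO attains this bound. In the Euclidean metric, we also give one fixed, strictly feasible problem on which the prescribed output of ESPO does not converge.

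## 1 Introduction

Safe reinforcement learning (RL) maximizes an expected reward subject to a budget on an expected cost. Primal methods do so without a Lagrange multiplier. The basic example is CRPO [3], which takes a natural policy gradient (NPG) step on the reward when the budget is nearly met, and on the cost otherwise. Its error after $T$ iterations is $O(T^{-1/2})$, even if no strictly feasible policy exists.

PCRPO [2] and ESPO [1] add a third mode to reduce oscillation between the two objectives. In a band around the budget, they project conflicting gradients away from each other. ESPO also adapts its sample size to the conflict. The rate stated in [1, Theorem 4.1], for both methods, equals that of CRPO. However, the projection has two properties that the analysis of CRPO does not account for:

- The weight it gives to the cost gradient can be arbitrarily large when that gradient is small.
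- A nearly deterministic decision contributes almost nothing to the gradients, yet an NPG step changes its logits at full strength.

A weight computed from the undecided states can therefore overturn a decision that has already been learned. This raises a question: **how fast can a three-mode method be if its band updates must avoid conflict?**

We study this with exact policy evaluation, so that no error can be blamed on a shortage of samples. Throughout, the step size is constant and the initial policy is uniform. We make three contributions.

- **A lower bound for two classes of rules.** Suppose the band contains the budget and has width at least $1/T$. For $\varepsilon\le H/12000$, accuracy $\varepsilon$ requires $\exp(\Omega(H^2\log N/\varepsilon))$ iterations in the worst case. This holds for every non-conflicting rule with reward weight at least $1/2$, and for every non-conflicting function of the Gram matrix. The step size and the output rule are arbitrary.
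- **A matching upper bound.** In the Fisher metric, the best iterate of suitably tuned ESPO reaches accuracy $\varepsilon$ within $\rho_{\min}^{-1}\exp(O(H^2\log N/\varepsilon))$ iterations, where $\rho_{\min}>0$ bounds the initial-state probabilities from below. No bound on the projection weights is assumed.
- **A fixed counterexample and a remedy.** In the Euclidean metric, the tuning and output of [1] leave a constant reward gap on one four-state problem. Normalizing the weights and moving the band strictly above the budget gives the rate $T^{-1/2}$ for the best iterate.

In particular, the rate in [1, Theorem 4.1] does not hold under exact evaluation.

## 2 Related Works

CRPO [3] adapts the switching method of Lan and Zhou [4] to constrained MDPs. Upadhyay et al. [5] study oscillation and soft switching for convex problems. With exact evaluation and strict feasibility, a primal-dual method attains $O(\log T/T)$ [6]. Our lower bound therefore concerns a class of algorithms, not the difficulty of the problem.

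The closest works are PCRPO [2] and ESPO [1], which use the projection of PCGrad [7]. Other analyses assume away the degeneracy we exploit. CR-MOPO [8, Assumption 5.1] assumes bounded gradient weights, and BSPG [9] assumes that the cost gradient is bounded away from zero. CCPO [10] proves finite-step improvement and stationarity guarantees for a projected update. We know of no earlier iteration lower bound for the three-mode scheme.

The term *non-conflicting* is taken from Quinton and Rey [11]. The class includes their UPGrad, MGDA [12], and two-objective PCGrad. Gradient manipulation is known to fail under sampling noise [13], and a mismatched preconditioner can destroy the non-conflicting property [14]. Our Fisher-metric lower bound involves neither noise nor a mismatch.

Softmax saturation is known to slow plain policy gradient [15, 16]. The lower bound of [16] is exponential in the horizon. Unconstrained NPG avoids this problem [17]. We show that the projection makes NPG sensitive to saturation again, at a cost exponential in $1/\varepsilon$ even for $\gamma=1/2$. Our upper bounds use the potential argument of [17, 3]. Lemma A.2 was suggested by the correspondence between NPG flows and entropy-regularized optima [18].

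## 3 Problem Formulation

We consider a finite constrained MDP (CMDP) with reward $r$ and cost $c$ in $[0,1]$, discount $\gamma\in[1/2,1)$, initial distribution $\rho$, and budget $b$. Each state has at most $N$ actions, where $N\ge2$. Put $H=1/(1-\gamma)$.

For a function $f(s,a)$, write $V_f^\pi(s)$, $Q_f^\pi$ and $A_f^\pi$ for its discounted value, action value and advantage. Let $V_f^\pi=\mathbb E_{s\sim\rho}V_f^\pi(s)$ and $d^\pi(s)=\sum_{k\ge0}\gamma^k\Pr(s_k=s)$. We assume feasibility and set
$$V^\star=\max\{V_r^\pi:V_c^\pi\le b\}.$$
The *Slater margin* is $b-\min_\pi V_c^\pi$. A random policy $\widehat\pi$ has error
$$\operatorname{err}(\widehat\pi)=\max\big\{V^\star-\mathbb E V_r^{\widehat\pi},\ \mathbb E V_c^{\widehat\pi}-b\big\}.$$

Policies are softmax: $\pi_w(a|s)\propto e^{w(s,a)}$. For $m\in\{1,2\}$ and $f,f'\in\{r,c\}$, define
$$G_{ff'}=\sum_{s,a}\big(d^\pi(s)\pi(a|s)\big)^m A_f^\pi(s,a)A_{f'}^\pi(s,a).\tag{1}$$
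For $m=2$ this is the Euclidean inner product of $\nabla_wV_f$ and $\nabla_wV_{f'}$. For $m=1$ it is the Fisher inner product of the natural gradients. We identify the Gram matrix with the triple $G=(G_{rr},G_{rc},G_{cc})$. Reward ascent and cost descent *conflict* when $G_{rc}>0$.

## 4 Algorithm Class and Analysis

### 4.1 Three-Mode Optimization

Starting from $w_0=0$, and writing $\pi_t=\pi_{w_t}$, the method performs
$$w_{t+1}=w_t+\eta\big(y_t^rQ_r^{\pi_t}-y_t^cQ_c^{\pi_t}\big).\tag{2}$$
This is the NPG update of [1, Lemma A.2], with $H$ absorbed into $\eta$ and the sign of the cost made explicit. Two tolerances $h^-\le h^+$ determine the weights.

- **Cost step.** If $V_c^{\pi_t}>b+h^+$, then $(y^r_t,y^c_t)=(0,1)$.
- **Band step.** If $b+h^-\le V_c^{\pi_t}\le b+h^+$, a *band rule* chooses $y^r_t,y^c_t\ge0$.
- **Reward step.** If $V_c^{\pi_t}<b+h^-$, then $(y^r_t,y^c_t)=(1,0)$.

The band rule $(1,0)$ gives CRPO.

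### 4.2 Non-Conflicting Band Rules

A band rule is *non-conflicting* if its weights always satisfy
$$y^rG_{rr}\ge y^cG_{rc},\qquad y^cG_{cc}\ge y^rG_{rc}.\tag{3}$$
In the Fisher metric, (3) says exactly that, to first order, the step neither lowers the reward nor raises the cost.

Expanding the updates of [1, Section 4.1] gives the *ESPO weights*
$$y_t^r=x_t^r+x_t^c\frac{[G_{rc}]_+}{G_{rr}},\qquad y_t^c=x_t^c+x_t^r\frac{[G_{rc}]_+}{G_{cc}},\tag{4}$$
where $x_t^r,x_t^c\ge0$, $x_t^r+x_t^c=1$, and $0/0=0$. They satisfy (3) by Cauchy–Schwarz. The analysis in [1] takes $x_t^r\ge1/2$, $h^-=0$, and $\eta,h^+=\Theta(T^{-1/2})$. Its *weighted output* selects $\pi_t$, for $t<T$, with probability proportional to $y_t^r$.

The pseudocode of [1] interchanges the conflicting and aligned updates. We follow its Section 4.1 and its proofs, which agree with [2]. The gradients defined in [1, Section 3] correspond to $m=2$. Projecting the unweighted $Q$-tables would be a different algorithm, which our lower bounds do not cover.

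### 4.3 Theoretical Analysis

**I: A logarithmic lower bound.** The main result is proved in Appendix A.3.

**Theorem 4.1.** *Fix $\gamma\in[1/2,1)$, $N\ge2$, $T\ge1$, $m\in\{1,2\}$ and $\eta>0$. Fix $-\infty\le h^-\le0\le h^+\le\infty$ with $h^+-h^-\ge1/T$. Suppose the band rule is non-conflicting and satisfies one of the following.*

*(a) It always has $y_t^r\ge1/2$. It may otherwise depend on anything, including the history and the CMDP.*

*(b) It is a deterministic function of the current $G$. The function may be discontinuous and may depend on the parameters fixed above.*

*Then there is a CMDP with at most six states and uniform $\rho$ on which every $\widehat\pi$ supported on $\{\pi_0,\dots,\pi_T\}$ satisfies*
$$\operatorname{err}(\widehat\pi)\ge\varepsilon_T:=\frac{H^2\log N}{6000\,(H\log N+\log T)}.$$
*Its Slater margin is at least $H/7$ in case (a), and at least $1/(12000\,T^2\log(NT))$ in case (b).*

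Thus accuracy $\varepsilon\le H/12000$ requires $\log T\ge H^2\log N/(12000\,\varepsilon)$.

Case (a) contains ESPO as analyzed in [1]. For that tuning, our construction shows more: the last iterate and the weighted output both have worst-case error at least $(1-o(1))H/10$. The step that fails in [1] is the bound $y_t^r+y_t^c\le2$ at the end of the proof of its Lemma A.5, which (4) does not imply.

Case (b) shows that substituting MGDA, UPGrad, or a normalized version of (4) does not remove the obstruction. When the cost gradient is tiny, (3) lets the reward weight be substantial only if the cost weight is huge. A rule that never uses a huge weight stalls. A rule that does use one is given a second CMDP with exactly the same Gram matrix, where that weight overturns a saturated decision. The decision saturates after a total step length of order $\log T$, which accounts for the rate.

**II: The bound is attained.** The next result is proved in Appendix A.4.

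**Theorem 4.2.** *Let $m=1$ and $\rho(s)\ge\rho_{\min}>0$ for all $s$. Let $0<\varepsilon\le H$ and $z=H^2(1+\log N)/\varepsilon$. Use the weights (4) with any $x_t^r\ge1/2$, and take $h^-=0$, $h^+=\varepsilon$ and $0<\eta\le\rho_{\min}e^{-3z}$. Then $\operatorname{err}(\pi_t)\le\varepsilon$ for some $t<2z/(H\eta)$.*

Such an iterate is found by maximizing the reward among iterates of cost at most $b+\varepsilon$. With the largest allowed step size, $T=e^{4z}/\rho_{\min}$ iterations suffice.

Now consider CMDPs with at most six states and uniform $\rho$, in the Fisher metric. Optimize over all the rules, step sizes, bands and outputs allowed in Theorem 4.1. Since the error never exceeds $H$, the two theorems show that the optimal worst-case error for $T\ge2$ is
$$\Theta\Big(\min\Big\{H,\ \frac{H^2\log N}{\log T}\Big\}\Big),$$
with absolute constants.

**III: Failure on a fixed problem.** The CMDPs in Theorem 4.1 depend on $T$. In the Euclidean metric, a single CMDP defeats the weighted output. The proof is in Appendix A.5.

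**Proposition 4.3.** *There is a four-state CMDP with $N=2$, $\gamma=1/2$ and Slater margin $1/2$ with the following property. Use (4) with $m=2$, any $x_t^r\ge1/2$, $0<\eta\le1$, $h^-=0$ and $0<h^+\le10^{-11}$. For every $T\ge10^3\eta^{-1}\log(1/(\eta h^+))$, the weighted output satisfies $V^\star-\mathbb EV_r^{\widehat\pi}\ge1/25$.*

The tuning of [1] meets these conditions for all large $T$. We have not optimized the constants.

**IV: Recovering a polynomial rate.** The usual CRPO argument gives the following complement, proved in Appendix A.6.

**Proposition 4.4.** *Suppose $y_t^r+y_t^c=1$ for all $t$, and let $h^+=\varepsilon\in(0,H]$. Consider either of two settings:*

*(i) $h^-=\varepsilon/2$, with $\kappa=\varepsilon/2$;*

*(ii) $h^-=0$ and Slater margin at least $\xi\in(0,H]$, with $\kappa=\xi\varepsilon/(2H)$.*

*If $\eta=4\kappa/H^3$, then $\operatorname{err}(\pi_t)\le\varepsilon$ for some $t\le H^4\log N/(2\kappa^2)$.*

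Normalization preserves (3), so (i) shows that Theorem 4.1 needs the hypothesis $h^-\le0$. Setting (i) also covers CRPO, for which $h^-$ is irrelevant, so the theorem needs (3) as well. In (ii), a polynomial dependence on $1/\xi$ is unavoidable until the exponential bound takes over. Indeed, for $\varepsilon\le H/12000$, Theorem 4.1(b) forces $T^2\log(NT)=\Omega(1/\xi)$ or $\log T=\Omega(H^2\log N/\varepsilon)$.

## 5 Conclusion

For constant-step three-mode NPG with exact evaluation and a band containing the budget, the non-conflicting rules studied here cannot beat a worst-case rate of $1/\log T$. ESPO in the Fisher metric attains this rate when all states have positive initial probability, whereas omitting the projection gives $T^{-1/2}$. These are worst-case results and do not contradict the experiments in [1, 2]. We leave open noisy evaluation, varying step sizes, and rules that allow small reward weights while using memory or the constraint residual.

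# Appendix

## A Proof of the theoretical analysis

### A.1 Preliminaries

**Notation.** Write $\sigma(x)=1/(1+e^{-x})$ and $\bar p=1-p$. An action *pays* $(u,v)$ if its reward is $u$ and its cost is $v$. States whose actions are not specified have a single action.

Consider a two-action state with occupancy $d$, action probabilities $p,\bar p$, and action-value differences $\Delta_r,\Delta_c$. By (1), it contributes
$$m(dp\bar p)^m\,(\Delta_r^2,\ \Delta_r\Delta_c,\ \Delta_c^2)\tag{5}$$
to $G$. Splitting one action into equally likely copies leaves the scalar factor unchanged for $m=1$ and decreases it for $m=2$.

The performance difference lemma [19] says that $g=A_f^\pi$, regarded as a reward function, satisfies the first identity below. The second follows by substituting the first into the definition of the advantage:
$$V_g^{\pi'}(s)=V_f^{\pi'}(s)-V_f^\pi(s),\qquad A_g^{\pi'}=A_f^{\pi'}.\tag{6}$$

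For the upper bounds, write (2) as $\pi_{t+1}=\pi_te^{X_t-\ell_t}$, where
$$X_t=\lambda_t^rA_r^{\pi_t}-\lambda_t^cA_c^{\pi_t},\qquad \ell_t(s)=\log\sum_a\pi_t(a|s)e^{X_t(s,a)},$$
and $(\lambda^r_t,\lambda^c_t)=\eta(y^r_t,y^c_t)$. Jensen's inequality gives $\ell_t\ge0$. With $\Lambda_t=\sum_{k<t}\ell_k$, we have
$$f_t:=\sum_{k<t}X_k=\log(\pi_t/\pi_0)+\Lambda_t.\tag{7}$$
Lemmas A.1 and A.2 hold for arbitrary $\lambda_t^r,\lambda_t^c\ge0$.

**Lemma A.1.** *For every policy $\pi'$ and every $n$,*
$$\sum_{t<n}\Big[\lambda_t^r(V_r^{\pi'}-V_r^{\pi_t})+\lambda_t^c(V_c^{\pi_t}-V_c^{\pi'})\Big]\le H(\log N+\|\Lambda_n\|_\infty).$$

*Proof.* By (6), the left side is $V_{f_n}^{\pi'}$. By (7), $f_n\le\log N+\|\Lambda_n\|_\infty$. ∎

### A.2 Key lemmas

The lemmas of this section are proved in Appendix A.7. The first says that an action favored by the cost gradient cannot be very rare, however large the past cost weights were.

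**Lemma A.2.** *If $\|\Lambda_t\|_\infty\le1$ and $A_c^{\pi_t}(s,a)\le0$, then*
$$\log\pi_t(a|s)\ge-H\Big(1+\log N+\sum_{k<t}\lambda_k^r\Big).$$

The lower bound uses a three-state *switch*. At its decision state, action 1 pays $(1,1)$ and leads to an absorbing state that pays $(1,1)$. Action 0 pays nothing and leads to an absorbing state that pays nothing. Both action-value differences equal $H$. Let $p$ be the probability of action 1.

Put $L_0=20(\log N+H^{-1}\log T)$, so that $\varepsilon_T=H\log N/(300L_0)$. For the rest of this section, assume $\eta\le L_0$ and $-\infty<h^-\le0\le h^+$. Set
$$t_1=\lceil L_0/\eta\rceil,\qquad L=\eta t_1\in[L_0,2L_0],\qquad\zeta=\frac1{16HT^2},\qquad u_3=\frac{\log N}{10}.$$

**The six-state family.** For $\chi\in\{0,1\}$ and $u_1,v,u_2\in[0,1]$, the model $\mathcal M(\chi;u_1,v,u_2)$ has uniform $\rho$. It consists of a switch with all payoffs multiplied by $\chi$, and three further absorbing states:

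| State | Number of actions | Action 1 pays |
|---|---|---|
| $s_1$ | $2$ | $(u_1/L,\ v/L)$ |
| $s_2$ | $2$ | $(u_2/L,\ 0)$ |
| $s_3$ | $N$ | $(u_3/L,\ 0)$ |

The other actions at these states pay nothing. Let $p_i$ be the probability of action 1 at $s_i$.

All action-value differences are independent of the policy. Hence $\pi_t$ is determined by $\alpha_t=(\eta/L)\sum_{k<t}y_k^r$ and $\beta_t=(\eta/L)\sum_{k<t}y_k^c$:
$$p=\sigma(\chi LH(\alpha-\beta)),\quad p_1=\sigma(u_1\alpha-v\beta),\quad p_2=\sigma(u_2\alpha),\quad p_3=\frac{e^{u_3\alpha}}{e^{u_3\alpha}+N-1}.$$
Its values are
$$V_r(\alpha,\beta)=\frac H6\Big[\chi(1+p)+\frac1L\sum_{i=1}^3u_ip_i\Big],\qquad V_c(\alpha,\beta)=\frac H6\Big[\chi(1+p)+\frac{vp_1}L\Big].\tag{8}$$

Let $\psi(p)=(4p\bar p)^m$ and $U=m(H/24)^m/L^2$. Each $s_i$ has occupancy $H/6$, and the decision state of the switch has occupancy $1/6$. So (5) gives
$$G/U=\psi(p_1)(u_1^2,u_1v,v^2)+\big(\psi(p_2)u_2^2+E(\alpha),0,0\big)+\tau(1,1,1).\tag{9}$$
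Here $\tau=\chi\psi(p)H^{-m}(LH)^2$, and the contribution of $s_3$ satisfies $0\le E(\alpha)\le4p_3u_3^2$. Neither depends on $u_1,v,u_2$.

For $\alpha\le1$ we have $p_3\le N^{-0.9}<0.54$. Since $N^{-0.9}\log^2N\le1$, it follows that
$$E(\alpha)\le0.04,\qquad \frac{Hu_3(1-p_3)}{6L}\ge\varepsilon_T\qquad(\alpha\le1).\tag{10}$$
Finally, define the set of Gram matrices
$$\mathcal G=\big\{U\big(\omega/16+\omega',\ \omega\zeta/4,\ \omega\zeta^2\big):\ \omega\in[0.6,1],\ \omega'\in[0.15,0.29]\big\}.$$

**Lemma A.3 (Hiding the switch).** *For every $G\in\mathcal G$ there are $u_1,v,u_2\in(0,1]$ such that $\mathcal M(1;u_1,v,u_2)$ has Gram matrix exactly $G$ at $(\alpha,\beta)=(1,0)$.*

**Lemma A.4 (Overturning the switch).** *Give the model of Lemma A.3 the budget $b=V_c(1,0)-h^-$. Its Slater margin is at least $H/7$. The method first enters the band at time $t_1$, with Gram matrix $G$.*

*Suppose that $T\le t_1$, or that the step at time $t_1$ satisfies (3) and increases $\beta$ by at least $2T$. Then $V^\star-V_r^{\pi_t}\ge\varepsilon_T$ for all $t\le T$. For $t_1<t\le T$, the iterate lies below the band and its reward gap is at least $H/10$.*

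### A.3 Proof of Theorem 4.1

Note that $\varepsilon_T\le H/6000$. We distinguish three cases.

**Case 1: a wide band, $\max\{h^+,-h^-\}\ge H/100$.** Use the switch alone, with uniform $\rho$. Then $V_r=V_c=H(1+p)/3$, which initially equals $H/2$.

Take $b=H/2-H/100$ if $h^+\ge H/100$, and $b=H/2+H/100$ otherwise. In both cases $\pi_0$ lies in the band and $V^\star=b$. Since $G_{rr}=G_{rc}=G_{cc}>0$, condition (3) forces $y^r=y^c$, so the policy never moves. The error is $H/100$, and the margin is at least $H/6-H/100\ge H/7$.

**Case 2: a narrow band and $\eta>L_0$.** Add two states to the switch, keeping $\rho$ uniform. The first is absorbing and pays $(5/8,3/4)$. The second is a root with two actions that pay nothing. Action 1 leads to the decision state of the switch, and action 0 leads to the new absorbing state. If $g$ is the probability of action 1 at the root, then
$$V_c=\frac H5\Big[\frac74+p+\gamma\Big(gp+\frac34\bar g\Big)\Big],\qquad V_c-V_r=\frac H{40}(1+\gamma\bar g).$$
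Take $b=\frac H5\big(\frac74+\frac7{10}+\frac{3\gamma}4\big)$. The policy with $g=1$ and $p=0$ shows that the margin exceeds $H/7$. The run alternates between two situations.

- If $p=1/2$, then $V_c\le b-H/25$, so a reward step occurs. It sets $p=\sigma(\eta H)\ge0.9$ and changes the logit of $g$ by $\eta\gamma H(1/2-5/8)<0$.
- If $p=\sigma(\eta H)$, then $V_c\ge b+H/25$, so a cost step occurs. It restores $p=1/2$ and changes the logit of $g$ by $-\eta\gamma H(\sigma(\eta H)-3/4)<0$.

Thus $g\le1/2$ throughout. The policy with $g=1$ and $p=(0.7+0.75\gamma)/(1+\gamma)$ has cost $b$, so $V^\star\ge b-H/40$. Every iterate therefore satisfies
$$(V^\star-V_r)+(V_c-b)\ge\gamma H/80\ge H/160.$$
Averaging gives $\operatorname{err}(\widehat\pi)\ge H/320$.

**Case 3: a narrow band and $\eta\le L_0$.**

*Rules of type (a).* Apply Lemmas A.3 and A.4 to any $G\in\mathcal G$. If $T\le t_1$, we are done. Otherwise $\eta/L=1/t_1>1/T$. At time $t_1$, condition (3) gives
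$$y^c\ge\frac{y^r}{4\zeta}\ge2HT^2.$$
So $\beta$ increases by at least $2T$, and Lemma A.4 gives the claim.

*Rules of type (b).* First run the rule on $\mathcal M(0;1/4,\zeta,1/2)$. Here $V_c=Dp_1$, where $D=1/(96LT^2)$. Take $b=\max\{D/3,D-h^+\}$. Since $h^-\le0$ and $h^+-h^-\ge D$, the band contains $[D/3,D]$. Since $L\le40\log(NT)$, the margin is at least $D/3\ge1/(12000\,T^2\log(NT))$.

Call a step *large* if it increases $\beta$ by at least $2T$. We claim that if $t\le T$ and no step before $t$ is large, then $\pi_t$ lies in the band and its Gram matrix belongs to $\mathcal G$.

By induction, all earlier steps are band steps. In this model $G_{rc}/G_{cc}=1/(4\zeta)$, so (3) gives
$$\alpha_t/4\le\zeta\beta_t\le2T^2\zeta\le1/16.$$
The logits of $p_1$ and $p_2$ therefore lie in $[-1/16,0]$ and $[0,1/8]$, respectively. In particular,
$$p_1\in[1/3,1/2],\qquad p_2\le3/4,\qquad\psi(p_1),\psi(p_2)\in[0.6,1].$$
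The claim follows from (9) and (10).

Suppose no step before $T$ is large. Compare $\pi_t$ with the zero-cost policy that has $p_1=0$ and $p_2=p_3=1$. By (8) and (10), for every $t\le T$,
$$V^\star-V_r^{\pi_t}\ge\frac H{6L}\Big[-\frac{p_1}4+\frac{1-p_2}2+u_3(1-p_3)\Big]\ge\varepsilon_T.$$

Otherwise, let $G\in\mathcal G$ be the Gram matrix at the first large step. Use instead the CMDP that Lemmas A.3 and A.4 associate with $G$. If $t_1<T$, the rule sees the same $G$ at time $t_1$ and returns the same weights, so that step is large. In either event, Lemma A.4 completes the proof. ∎

**The tuning of [1].** Fix $\gamma$ and $N$, and let $h^-=0$ and $\eta,h^+=\Theta(T^{-1/2})$. For large $T$ we are in Case 3, with $t_1=O(\sqrt T\log T)$. The ESPO weight $y_t^r$ equals $1$ except at time $t_1$, where it is at most $1$ because $G_{rc}\le G_{rr}$. By Lemma A.4, the last iterate and the weighted output both have error at least $(1-o(1))H/10$.

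### A.4 Proof of Theorem 4.2

Put $K=H(1+\log N)$ and $M=K/\varepsilon=z/H$. Then $z\ge K\ge H$ and $M\ge1\ge\eta$.

Define the *mass* of a cost step to be $\lambda_t^c$, and that of any other step to be $\lambda_t^r$. Every step has mass at least $\eta/2$. Let $n$ be the least number of steps whose total mass reaches $M$. Then
$$n\le\lceil2M/\eta\rceil\le3M/\eta.$$
For the analysis, scale down the last of these steps so that the total is exactly $M$. This does not change $\pi_0,\dots,\pi_{n-1}$, and it ensures $\sum_{t<n}\lambda_t^r\le M$.

**The variance of a step.** In $L^2(d^{\pi_t}\pi_t)$, both $A_r^{\pi_t}$ and $-A_c^{\pi_t}$ have squared norm at most $H^3$. In every mode, the update direction is a convex combination of these two vectors or of orthogonal projections of them. Since $d^{\pi_t}(s)\ge\rho_{\min}$, every state satisfies
$$\sum_a\pi_t(a|s)X_t(s,a)^2\le\nu:=\eta^2H^3/\rho_{\min}.\tag{11}$$

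**The normalizers.** We show by induction that $\ell_t\le\nu e^z/2$ for $t<n$. The sum of these bounds is at most
$$\frac{3M}{\eta}\cdot\frac{\nu e^z}2\le\frac32zH^2e^{-2z}\le\frac32z^3e^{-2z}<1.$$
So the induction hypothesis gives $\|\Lambda_t\|_\infty\le1$. Consider a pair $(s,a)$.

- If $A_c^{\pi_t}(s,a)>0$, then $X_t(s,a)\le\lambda_t^rH\le z$.
- Otherwise, Lemma A.2 gives $\pi_t(a|s)\ge e^{-K-z}\ge e^{-2z}$. By (11), $X_t(s,a)^2\le\nu e^{2z}\le z^3e^{-4z}\le1$.

Thus $X_t\le z$ everywhere. For $x\le z$ we have $e^x\le1+x+x^2e^z/2$. Since $X_t(s,\cdot)$ has mean zero under $\pi_t$, (11) gives $\ell_t\le\nu e^z/2$. This completes the induction and shows $\|\Lambda_n\|_\infty\le1$.

**The error.** Apply Lemma A.1 with an optimal feasible policy:
$$\sum_{t<n}\big[\lambda_t^r(V^\star-V_r^{\pi_t})+\lambda_t^c(V_c^{\pi_t}-b)\big]\le K.$$
Suppose $\operatorname{err}(\pi_t)>\varepsilon$ for all $t<n$. At a cost step, $\lambda_t^r=0$ and $V_c^{\pi_t}-b>\varepsilon$. At any other step, $V_c^{\pi_t}\le b+\varepsilon$, so $V^\star-V_r^{\pi_t}>\varepsilon$. At such a step we also have $\lambda_t^c(V_c^{\pi_t}-b)\ge0$, because $h^-=0$.

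Each summand therefore exceeds $\varepsilon$ times its mass. The sum exceeds $\varepsilon M=K$, a contradiction. Hence some $t\le n-1<2z/(H\eta)$ has error at most $\varepsilon$. ∎

### A.5 Proof of Proposition 4.3

**The instance.** There are three two-action states $s_1,s_2,s_3$ and an absorbing sink that pays nothing. The initial distribution is uniform on $\{s_1,s_3\}$, and $b=1/2$.

Action 1 pays $(1/8,0)$ at $s_1$, $(0,1/2)$ at $s_2$, and $(1,1)$ at $s_3$. Action 0 pays nothing. Action 1 at $s_1$ leads to $s_2$, and all other actions lead to the sink.

In this proof let $p=\pi(1|s_1)$, $q=\pi(1|s_2)$ and $v=\pi(0|s_3)$. Then
$$V_r=\tfrac12(p/8+1-v),\qquad V_c-b=\tfrac12(pq/4-v).$$
The margin is $1/2$. The feasible policy $(p,q,v)=(1,0,0)$ maximizes $V_r$ over all policies, so every policy has reward gap at least $v/2$.

Put $\alpha=\eta\sum_{k<t}y_k^r$ and $\beta=\eta\sum_{k<t}y_k^c$. Then $q=\sigma(-\beta/2)\le1/2$ and $v=\sigma(\beta-\alpha)$. Each step changes the logit of $p$ by $\eta(y^r-2qy^c)/8$. By (5), up to a common positive factor,
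$$G_{rr}=\frac{(p\bar p)^2}{64}+(v\bar v)^2,\qquad G_{rc}=\frac{(p\bar p)^2q}{32}+(v\bar v)^2,\qquad G_{cc}=\frac{(pq)^2(\bar p^2+\bar q^2)}{16}+(v\bar v)^2.$$

**Bounds on the weights.** These formulas give $2qG_{rr}\le G_{rc}\le G_{rr}$ and $2qG_{rc}\le G_{cc}$. By (4), band steps have $y^r\le1$ and $y^r\ge2qy^c$. So the logit of $p$ decreases only at cost steps, and in total by at most
$$\frac\eta4\sum_{k\ge0}\sigma(-k\eta/2)\le\frac{\eta/2+2\log2}4<\frac12.$$
Hence $p\ge1/3$. The logit is also at most $\alpha/8$, so $\bar p\ge e^{-\alpha/8}/2$.

In the band, $v\le pq/4$, and thus $G_{cc}\le3(pq)^2/16$. Therefore every band step has
$$y^c\ge\frac{G_{rc}}{2G_{cc}}\ge\frac{\bar p^2}{12q}\ge\frac{e^{\beta/2-\alpha/4}}{48}.\tag{12}$$

**An invariant.** We claim that $\Delta:=\alpha-3\beta/2\le6$ at all times. Whenever this holds at a band step, (12) gives
$$y^c\ge e^{\beta/8}/216.\tag{13}$$
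Initially $\Delta=0$, and each step increases it by at most $1$. It suffices to show that it cannot increase when $5<\Delta\le6$.

In that range $v\le2e^{-5}q$, so $V_c-b\ge q/30$. The step is therefore not a reward step, and a cost step decreases $\Delta$. At a band step, $e^{-\beta/2}\le2q\le60h^+$. Since $h^+\le10^{-11}$, (13) gives $y^c\ge2/3$, so $\Delta$ does not increase. This proves the claim.

**Growing excursions.** Let $B=16\log(1/(\eta h^+))\ge400$. When $\beta\ge B$, we have $V_c-b\le e^{-\beta/2}\le h^+$, so there are no cost steps. We also have $\eta e^{\beta/8}\ge e^{\beta/16}\ge1944\beta$. By (13), each band step then multiplies $\beta$ by at least $10$.

Let $t_0$ be the first time at which $\beta\ge10B$. Every step increases $\alpha+\beta$ by at least $\eta$, so the invariant gives $t_0\le26B/\eta$.

The step into $t_0$ satisfies $\beta_{\rm new}\ge10\beta_{\rm old}$, whether or not $\beta_{\rm old}\ge B$. So does every later band step. After each of these steps,
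$$\alpha_{\rm new}\le\tfrac32\beta_{\rm old}+7\le\beta_{\rm new}/4.$$

Partition the times from $t_0$ onward into blocks, each ending with a band step. Within a block, $\beta$ is constant and $\alpha$ increases by $\eta$ per step, starting from at most $\beta/4$. By the invariant, the block has at most $2\beta/\eta$ iterates.

Each block begins with at least $3\beta/(4\eta)$ iterates satisfying $\alpha\le\beta$. These have $v\ge1/2$, so they lie below the band, have $y^r=1$, and have reward gap at least $1/4$. They form at least $3/8$ of every initial segment of the block.

The assumption on $T$ gives $T\ge2t_0$, so at least $3T/16$ iterates before $T$ are of this kind. All gaps are nonnegative and $\sum_{t<T}y_t^r\le T$. The expected gap is thus at least $3/64>1/25$. ∎

### A.6 Proof of Proposition 4.4

At each state, $X_t$ has mean zero and range at most $\eta H$. Hoeffding's lemma gives $\ell_t\le\eta^2H^2/8$. The right side of Lemma A.1 is therefore at most $H\log N+n\eta\kappa/2$.

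In setting (i), compare with an optimal feasible policy. In setting (ii), compare with the mixture that gives weight $\varepsilon/(2H)$ to a minimum-cost policy and the rest to an optimal one. Lemma A.1 extends to mixtures by linearity. This mixture has reward at least $V^\star-\varepsilon/2$ and cost at most $b-\kappa$.

Suppose $\operatorname{err}(\pi_t)>\varepsilon$ for all $t<n$. In both settings, the reward difference in Lemma A.1 is at least $\varepsilon/2\ge\kappa$ whenever $y_t^r>0$. The cost difference is at least $\kappa$ whenever $y_t^c>0$. Each summand is thus at least $\eta\kappa$. Hence $n\eta\kappa/2\le H\log N$, that is, $n\le H^4\log N/(2\kappa^2)$. ∎

### A.7 Proof of auxiliary results

#### A.7.1 Proof of Lemma A.2

Let $K=H(1+\log N)$. By (7), the mean of $f_t(s,\cdot)$ under $\pi_t$ is
$$D_{\rm KL}\big(\pi_t(\cdot|s)\,\|\,\pi_0(\cdot|s)\big)+\Lambda_t(s)\in[0,1+\log N].$$
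So $0\le V_{f_t}^{\pi_t}(s)\le K$ at every state, and
$$A_{f_t}^{\pi_t}(s,a)\le f_t(s,a)+\gamma K\le\log\pi_t(a|s)+K.$$
On the other hand, (6) and $A_c^{\pi_t}(s,a)\le0$ give
$$A_{f_t}^{\pi_t}(s,a)=\Big(\sum_{k<t}\lambda_k^r\Big)A_r^{\pi_t}(s,a)-\Big(\sum_{k<t}\lambda_k^c\Big)A_c^{\pi_t}(s,a)\ge-H\sum_{k<t}\lambda_k^r.$$
Combining the two inequalities proves the lemma. ∎

#### A.7.2 Proof of Lemma A.3

Put $J=LH\ge20(H\log N+\log T)\ge20$. Then $H^2T^4\le e^{J/5}$ and $10240J^2\le e^{4J/5}$. At $(\alpha,\beta)=(1,0)$, the contribution of the switch therefore satisfies
$$\tau\le4J^2e^{-J}\le\zeta^2/10.$$
Subtract the contributions of the switch and of $s_3$:
$$G'=G/U-\tau(1,1,1)-(E(1),0,0).$$
Using (10), $\omega\ge0.6$ and $\zeta\le1/32$, we obtain
$$G'_{rr}\in[0.14,0.36],\qquad G'_{rc}\in[\omega\zeta/5,\ \omega\zeta/4],\qquad G'_{cc}\in[5\omega\zeta^2/6,\ \omega\zeta^2].$$
Thus $k:=(G'_{rc})^2/G'_{cc}$ lies in $(0,0.075]$, and $G'_{rr}-k$ lies in $(0,0.36]$.

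The function $\phi(u)=\psi(\sigma(u))u^2$ is continuous, with $\phi(0)=0$ and $\phi(1)>0.6$ for both values of $m$. Choose $u_1,u_2\in(0,1]$ such that
$$\phi(u_1)=k,\qquad\phi(u_2)=G'_{rr}-k.$$
Set $v=u_1G'_{cc}/G'_{rc}$, so that $0<v\le5\zeta\le1$. In (9), state $s_1$ now contributes $(k,G'_{rc},G'_{cc})$, and $s_2$ contributes $(G'_{rr}-k,0,0)$. Their sum is $G'$, as required. ∎

#### A.7.3 Proof of Lemma A.4

By (8), $V_c(\alpha,0)$ is strictly increasing in $\alpha$, and it equals $b+h^-$ at $\alpha=1$. The method therefore takes $t_1$ reward steps and reaches the band at $(1,0)$, where its Gram matrix is $G$.

At that point $p\ge0.9$, so
$$V_r(1,0)\ge1.9H/6,\qquad V_c(1,0)\ge1.9H/6.\tag{14}$$
The minimum cost is $H/6$ and $b\ge V_c(1,0)$. Hence the margin is at least $0.15H\ge H/7$.

The policy at $(1,0)$ is feasible, and it remains feasible if $p_3$ is changed to $1$. By (10), $V^\star\ge V_r(1,0)+\varepsilon_T$. Since $V_r(\alpha,0)$ is increasing, this proves the claim for $t\le t_1$.

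Now let $T>t_1$, and let $\Delta\alpha,\Delta\beta$ be the increments at time $t_1$. Condition (3) gives $\Delta\alpha\le4\zeta\Delta\beta\le\Delta\beta/2$. Since $\Delta\beta\ge2T$, we have $\alpha-\beta\le1-T$ at time $t_1+1$.

We proceed by induction over $t_1<t\le T$. Suppose all steps strictly between $t_1$ and $t$ were reward steps. There are at most $T-2$ of them, and each increases $\alpha$ by $\eta/L\le1$. So $\alpha_t-\beta_t\le-1$, and $p\le e^{-LH}\le0.1$.

Since $L\ge20\log N$, the terms divided by $L$ in each bracket of (8) total at most $0.15$. Both values of $\pi_t$ are therefore at most $1.25H/6$. By (14), $\pi_t$ lies below the band, which continues the induction. Its reward gap is at least $0.65H/6\ge H/10\ge\varepsilon_T$. ∎
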